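\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\step}[1]{\smallbreak\noindent\emph{#1}.}

\title{Sharp Thresholds and a Converse for the Conversion\\
of Gomory--Johnson Functions to Dual-Feasible Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, for every right-hand side $b$, when the K\"oppe--Wang conversion
turns a 2-slope Gomory--Johnson function into an extreme classical
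Dual-Feasible Function. It always does so if and only if $b>2$. The absence of
uncovered intervals suffices if and only if $b\ge 3/2$, which disproves a
conjecture of K\"oppe and Wang. We also prove a converse: for each $b<1$, every
extreme classical Dual-Feasible Function other than the identity comes from an
extreme Gomory--Johnson function.
\end{abstract}

\section{Introduction}

Superadditive duality supplies integer programs with bounds and valid
inequalities through functions of one variable. A \emph{Dual-Feasible Function}
(DFF) is a map $\phi\colon D\to D$ such that $\sum_i\phi(x_i)\le1$ whenever
finitely many $x_i\in D$ satisfy $\sum_i x_i\le 1$. It is called
\emph{classical} (a cDFF) if $D=[0,1]$ and \emph{general} (a gDFF) if $D=\R$.
Such functions go back to Lueker's work on bin packing \cite{Lueker} and are
the subject of the monograph \cite{book}. A DFF is \emph{maximal} if no other
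DFF dominates it, and a maximal DFF is \emph{extreme} if it is not the midpoint
of two distinct maximal ones (see Appendix~\ref{s:review} for the facts that we
use).

K\"oppe and Wang \cite[Theorem 2.1]{KW} obtained DFFs from minimal
cut-generating functions of the Gomory--Johnson model \cite{GJ,survey} with
right-hand side $b$. They proved that a continuous 2-slope function is
converted to an extreme gDFF, and that the restriction of this gDFF to $[0,1]$
is an extreme cDFF if $b>3$. The first statement was later extended to a
2-slope theorem for gDFFs \cite[Theorem 11]{KW2}; see also \cite{KW3}.

The classical case is more delicate, because the restriction loses the
additivity relations to the left of the origin, on which the proofs of 2-slope
theorems rest. For the Burdett--Johnson family, which comes from the Gomory
mixed-integer function, extremality is known to hold for $b>2$ and to fail for
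$1<b<2$ \cite{Rietz,book}. The failure is caused by an uncovered interval.
K\"oppe and Wang conjectured that nothing else can go wrong: a continuous
2-slope maximal cDFF with one slope $0$ and no uncovered interval should be
extreme \cite[Appendix F.3]{KW}. We know of no published resolution of this
conjecture.

In Section~\ref{s:two}, we replace the hypothesis $b>3$ by a necessary and
sufficient condition that is valid for all $b$, and we find two thresholds. For
$b>2$ the cDFF is always extreme. For $\frac32\le b<2$ it is extreme exactly
when it has no uncovered interval. Each of these statements fails at every $b$
below its threshold. In particular the conjecture is false, already for a
function with breakpoints in $\frac1{20}\Z$. Our criterion builds on the
extremality tests of \cite{BHK,KW}, and it allows irrational breakpoints.

In Section~\ref{s:converse}, we show that for each fixed $b<1$ the conversion
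reaches every extreme cDFF other than the identity, starting from an extreme
Gomory--Johnson function. No continuity or piecewise linearity is assumed. As a
consequence, each of these cDFFs extends to an \emph{extreme} gDFF. Extensions
to maximal gDFFs are given in \cite[Propositions 3.10 and 3.12]{book}. The
closest earlier work here is that of Ar\'aoz, Evans, Gomory, and Johnson
\cite{AEGJ}, who pass between facets of finite master knapsack and cyclic group
polyhedra by tilting.

\section{Conversion of 2-slope Gomory--Johnson functions}
\label{s:two}

Throughout, the right-hand side $b$ is positive and not an integer. By the
characterization of Gomory and Johnson \cite{GJ,survey}, the \emph{minimal}
functions for $b$ are the $\Z$-periodic subadditive functions
$\pi\colon\R\to\R_+$ with $\pi(0)=0$ and $\pi(x)+\pi(b-x)=1$. A minimal
function is \emph{extreme} if it is not the midpoint of two distinct minimal
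functions. The conversion of \cite{KW} is
\[
  \phi_\lambda(x)=\frac{bx-\lambda\pi(bx)}{b-\lambda},\qquad 0<\lambda<b.
\]
A \emph{2-slope} function is a continuous piecewise linear function with
exactly two slope values. If $\pi$ is a 2-slope function with positive slope
$s$, then $sb\ge1$, and $sb=1$ gives only the identity on $[0,1]$. When $sb>1$,
the only candidate for extremality is $\lambda=1/s$. Indeed, a smaller
$\lambda$ gives a proper convex combination of $\phi_{1/s}$ and the identity,
and a larger one gives negative values to the right of $0$.

To state the criterion, let $\phi$ be any 2-slope maximal cDFF with slopes $0$
and $\sigma$. We rescale it to $g(x)=b\,\phi(x/b)/\sigma$, which has slopes $0$
and $1$ on $[0,b]$. (Any other positive scale would serve equally well.) By
superadditivity and symmetry, $g$ is constant near $0$ and near $b$. The
maximal intervals of slope $1$ are the \emph{ramps} $[r_i-\ell_i,r_i]$, with
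\emph{tops} $r_1<\dots<r_n$. We put $r_0=0$. The reflection $x\mapsto b-x$
takes ramp $i$ to ramp $i^*=n+1-i$.

\begin{definition}
The \emph{excess} of $(i,j,k)\in\{0,\dots,n\}^3$ is $e=r_i+r_j+r_k-b$. The
triple is
\begin{align*}
 &\text{\emph{flat}} &&\text{if $e\le0$ and } g(r_i)+g(r_j)+g(r_k)=g(b),\\
 &\text{\emph{steep}} &&\text{if $e>0$, $\ i,j,k\ge1$, and }
   g(r_i)+g(r_j)+g(r_k)=g(b)+e.
\end{align*}
Let $d_i$ be the largest excess of a steep triple containing $i$, or $0$ if
there is none.
\end{definition}

The function $\phi$ has no uncovered interval in the sense of \cite{KW} exactly
when
\begin{equation}\label{e:cover}
  d_i+d_{i^*}\ge\ell_i\qquad(i=1,\dots,n);
\end{equation}
see Remark~\ref{r:cover}. We also use the following homogeneous system in the
unknowns $c_1,\dots,c_n$ and $y_0,\dots,y_n$:
\begin{equation}\label{e:system}
\begin{aligned}
 &y_0=y_n=0,\\
 &y_i-y_{i-1}=d_ic_i+(\ell_i-d_i)c_{i^*} &&\text{for } i=1,\dots,n,\\
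 &c_i=c_{i^*} &&\text{if } d_i=0 \text{ or } d_i+d_{i^*}>\ell_i,\\
 &y_i+y_j+y_k=0 &&\text{if $(i,j,k)$ is flat},\\
 &y_i+y_j+y_k=ec_i=ec_j=ec_k &&\text{if $(i,j,k)$ is steep with excess $e$}.
\end{aligned}
\end{equation}

\begin{theorem}\label{t:main}
Let $\pi$ be a minimal 2-slope Gomory--Johnson function with right-hand side
$b$ and positive slope $s>1/b$. The maximal cDFF $\phi=\phi_{1/s}|_{[0,1]}$ is
extreme if and only if \eqref{e:cover} holds and \eqref{e:system} has only the
zero solution. These conditions depend on $b$ as follows.
\begin{enumerate}[(i)]
\item If $b>2$, then $\phi$ is extreme. If $\frac32\le b<2$, then $\phi$ is
  extreme if and only if \eqref{e:cover} holds.
\item For every $b<2$ there is such a $\pi$ for which \eqref{e:cover} fails,
  so that $\phi$ is not extreme.
\item For every $b<\frac32$ there is such a $\pi$ for which \eqref{e:cover}
  holds and $\phi$ is not extreme. If $b<1$, the solution space of
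  \eqref{e:system} can moreover have arbitrarily large dimension.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $-t$ be the negative slope of $\pi$. Then $g(x)=(sx-\pi(x))/(s+t)$, and we
use this formula on all of $\R$. The function $g$ is nondecreasing and
superadditive, and
\[
 g(x+1)=g(x)+g(1),\qquad g(x)+g(b-x)=g(b).
\]
So $\phi$ is maximal by Theorem~\ref{t:cmax}. The criterion for extremality is
proved in Appendix~\ref{s:test}, where we also show that the excess of a steep
triple is at most the length of each of its ramps (Lemma~\ref{l:tight}).

\step{Part (i)}
Let $b\ge\frac32$. Since $\pi\ge0$ vanishes on $\Z$, the function $g$ has slope
$1$ just to the left of each integer and slope $0$ just to the right. Hence $1$
is a top, say $1=r_o$, and $b-1$ is the left end of ramp $o^*$. Call a ramp
\emph{low} if it lies in $(0,b-1)$. All other ramps lie in $[b-1,b)$.

We have $g(x)+g(b-1-x)=g(b-1)$. Thus $x\mapsto b-1-x$ takes a low ramp $i$ to a
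low ramp $j$, and
\[
 r_i+r_j+r_o=b+\ell_i,\qquad g(r_i)+g(r_j)+g(r_o)=g(b)+\ell_i .
\]
So $(i,j,o)$ is steep. For each low ramp $i$ it follows that $d_i=\ell_i$, and
that $c_i=c_o$ in every solution of \eqref{e:system}. If $b>2$, then one of the
ramps $i$, $i^*$ is low for every $i$, and \eqref{e:cover} holds.

It remains to show that \eqref{e:cover} forces every solution of
\eqref{e:system} to vanish. Every steep triple $(i,j,k)$ contains a low ramp.
Otherwise the numbers $r_i-\frac e3$, $r_j-\frac e3$, $r_k-\frac e3$, whose sum
is $b$, would all exceed $b-1$, contrary to $b\ge\frac32$. Therefore $c_i=c_o$
whenever $d_i>0$. If $d_i=0$, then $d_{i^*}>0$ by \eqref{e:cover}, and
$c_i=c_{i^*}=c_o$. Now $0=y_n-y_0=c_o\sum_i\ell_i$, so the solution is zero.

\step{Part (ii)}
For nonintegral $C>1$, the Gomory mixed-integer function with right-hand side
$C$ is converted to the Burdett--Johnson function
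\[
 \phi_{BJ,1}(x;C)=\frac{1}{\floor{C}}
 \Bigl(\floor{Cx}+\max\Bigl\{0,\frac{\{Cx\}-\{C\}}{1-\{C\}}\Bigr\}\Bigr).
\]
If $1<C<2$, its rescaling to $[0,C]$ has the single ramp $[C-1,1]$. The triple
$(1,1,1)$ has excess $3-C>\ell_1$, so $d_1=0$ and \eqref{e:cover} fails, as was
observed in \cite{KW}. For $1<b<2$ take $C=b$. For $b<1$ take
$\max\{1,2b\}<C<2$ and apply Theorem~\ref{t:converse}(ii), whose proof is
independent of this one, with $\sigma=C/(2-C)$.

\step{Part (iii)}
The constructions are given in Appendix~\ref{s:constructions}.
\end{proof}

The following small instance can be checked by hand.

\begin{example}
Let $g\colon[0,20]\to\R$ interpolate the values $\floor{x/3}+\floor{x/7}$ at
the integers, and let $\phi(x)=g(20x)/8$. The slopes of $g$ are $0$ and $1$,
and its ramps are
\[
 [2,3],\quad[5,7],\quad[8,9],\quad[11,12],\quad[13,15],\quad[17,18].
\]
The triples with tops $(3,9,9)$, $(7,7,7)$ and $(3,3,15)$ are steep with excess
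$1$. Hence $d_1,d_2,d_3,d_5\ge1$, and \eqref{e:cover} holds. On the other hand,
\[
 \phi=\tfrac34\,\phi_{BJ,1}(\,\cdot\,;\tfrac{20}3)
      +\tfrac14\,\phi_{BJ,1}(\,\cdot\,;\tfrac{20}7).
\]
So $\phi$ is a counterexample to the conjecture in \cite[Appendix F.3]{KW}.
\end{example}

\section{Conversion in the reverse direction}
\label{s:converse}

In this section, we ask which cDFFs the conversion can produce. For $b<1$ the
interval $[0,b]$ is shorter than a period of $\pi$, and the rest of the period
can be filled in so as to keep extremality.

\begin{theorem}\label{t:converse}
Let $0<b<1$, and let $\phi$ be a maximal cDFF other than the identity. Then
there are a minimal Gomory--Johnson function $\pi$ with right-hand side $b$ and
a number $\lambda\in(0,b)$ such that $\phi_\lambda$ is a maximal gDFF and
$\phi_\lambda|_{[0,1]}=\phi$. Each of the following can be arranged.
\begin{enumerate}[(i)]
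\item If $\phi$ is extreme, then $\pi$ is an extreme Gomory--Johnson function
  and $\phi_\lambda$ is an extreme gDFF. If in addition $\phi$ is piecewise
  linear, or continuous and piecewise linear, then so is $\pi$.
\item If $\phi$ is a 2-slope function with slopes $0$ and $\sigma$, and
  $b\le\sigma/(\sigma+1)$, then $\pi$ is a 2-slope function with positive slope
  $1/\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}[Outline of the proof]
The complete proof is in Appendix~\ref{s:proofconverse}. We extend $\phi$ to a
function $G$ on $\R$ that is quasiperiodic with period $T=1/b$. With a suitable
shape on $[1,T]$, the extension is superadditive once $G(T)$ is large.
Subtracting $G$ from a linear function and rescaling gives $\pi$.

\step{Part (i)}
We choose $G$ to be extreme among the extensions with the least value of
$G(T)$. Then $G$ spans an extreme ray of a cone that controls the
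decompositions of both $G$ and $\pi$.

\step{Part (ii)}
We let $G$ have slope $\sigma$ on $[1,T]$.
\end{proof}

Since $\sigma>1$, part (ii) shows that for $b\le\frac12$ the functions $\phi$
of Theorem~\ref{t:main} are all the 2-slope maximal cDFFs with one slope $0$.

Theorem~\ref{t:converse} fails for every $b>1$. In that case
$\phi_\lambda(x)/x$ attains its maximum over $(0,1]$ at $1/b$. For nonintegral
$C>2$, the extreme cDFF $\phi_{BJ,1}(\,\cdot\,;C)$ attains the corresponding
maximum only at multiples of $1/C$, and we may choose $C$ with $C/b\notin\Z$.

\appendix

\section{Maximal and quasiperiodic Dual-Feasible Functions}
\label{s:review}

We use two characterizations from the literature.

\begin{theorem}[{\cite[Theorem 2.1]{book}}]\label{t:cmax}
The maximal cDFFs are the superadditive functions $\phi\colon[0,1]\to[0,1]$
with $\phi(0)=0$ and $\phi(x)+\phi(1-x)=1$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 4]{KW2}}]\label{t:gmax}
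The maximal gDFFs are the functions $x\mapsto ax$ with $0\le a<1$, and the
superadditive functions $\phi\colon\R\to\R$ with $\phi(0)=0$, $\phi\ge0$ on
$\R_+$, and $\phi(x)+\phi(1-x)=1$.
\end{theorem}

In particular, maximal DFFs are nondecreasing. We use two standard observations
without comment. First, given symmetry, superadditivity is equivalent to
$\phi(x)+\phi(y)+\phi(z)\le1$ for all $x+y+z=1$. Second, if a sum of
superadditive functions is additive at $(x,y)$, then so is each summand.

\begin{definition}
For $T>0$, let $\cS_T$ be the convex cone of all nondecreasing superadditive
functions $G\colon\R\to\R$ with $G(0)=0$ and
\begin{equation}\label{e:cone}
 G(x)+G(1-x)=G(1),\qquad G(x)+G(T)=G(x+T)\qquad(x\in\R).
\end{equation}
\end{definition}

The next lemma inverts the conversion.

\begin{lemma}\label{l:invert}
Let $T=1/b$, and let $G\in\cS_T$ satisfy $G(1)=1$ and differ from the identity
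on $[0,1]$. Then $G$ is a maximal gDFF, $\rho=G(T)/T>1$, and
\[
 \pi(x)=\frac{\rho Tx-G(Tx)}{\rho-1}
\]
is a minimal function for $b$. We have $G=\phi_\lambda$ for
$\lambda=b(1-1/\rho)$. Moreover:
\begin{enumerate}[(i)]
\item If $G$ is a 2-slope function with one slope $0$, then $\pi$ is a 2-slope
  function with positive slope $1/\lambda>1/b$.
\item If $G$ spans an extreme ray of $\cS_T$, then $G$ is an extreme gDFF and
  $\pi$ is extreme.
\end{enumerate}
\end{lemma}

\begin{proof}
Maximality follows from Theorem~\ref{t:gmax}. The function $G(x)-\rho x$ is
periodic, bounded and superadditive, so it is nonpositive. By symmetry,
$G(x)>x$ for some $x\in(0,1)$. Hence $\rho>1$ and $\pi\ge0$. The other
properties of a minimal function, the identity $G=\phi_\lambda$, and (i) follow
by substitution.

For (ii), let $G=\frac12(G_1+G_2)$ with maximal gDFFs $G_i$. The identities
\eqref{e:cone} are additivity relations, so $G_i\in\cS_T$. Thus $G_i=G_i(1)G$.
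Since $G_i(1)\le1$, both factors equal $1$.

Now let $\pi=\frac12(\pi_1+\pi_2)$ with minimal $\pi_i$, and put $s=1/\lambda$.
As $G\ge0$ on $\R_+$, we have $\pi(x)\le sx$ there. So
$s_i=\sup_{x>0}\pi_i(x)/x$ is finite. For $x,u>0$, division of $x$ by $u$ with
remainder gives $\pi_i(x)\le x\,\pi_i(u)/u+s_iu$. It follows that
$s_i=\lim_{u\downarrow0}\pi_i(u)/u$, and hence $s_1+s_2\le2s$. Increase $s_1$
if necessary so that $s_1+s_2=2s$.

The functions $H_i(x)=s_ibx-\pi_i(bx)$ are superadditive and nonnegative on
$\R_+$, hence nondecreasing. They belong to $\cS_T$, and their sum is
$2(sb-1)G$. So $H_i=\mu_iG$ for some $\mu_i$. Evaluation at $1$ and at $T$
gives $\mu_i=s_ib-1$ and $\mu_i\rho=s_ib$. Therefore
$\mu_1=\mu_2=1/(\rho-1)$, then $s_1=s_2$, and finally $\pi_1=\pi_2$.
\end{proof}

\section{Extremality test for 2-slope functions}
\label{s:test}

In this section, $\phi$ is any 2-slope maximal cDFF with one slope $0$, and
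$g\colon[0,b]\to\R$ is its rescaling from Section~\ref{s:two}. For $x,y,z\ge0$
with $x+y+z=b$ we have
\begin{equation}\label{e:triple}
 g(x)+g(y)+g(z)\le g(b).
\end{equation}
We call the point $(x,y,z)$ \emph{tight} if equality holds. Points with a zero
coordinate are always tight. The remaining tight points can be read off from
the tops.

\begin{lemma}\label{l:tight}
\leavevmode
\begin{enumerate}[(i)]
\item If $(i,j,k)$ is steep with excess $e$, then
  $e\le\min\{\ell_i,\ell_j,\ell_k\}$, and every point of the triangle
  \begin{equation}\label{e:triangle}
   \{(r_i-u,\,r_j-v,\,r_k-w) : u,v,w\ge0,\ u+v+w=e\}
  \end{equation}
  is tight.
\item Let $(x,y,z)$ be tight with $x,y,z>0$. Then either it lies in the
  triangle of a steep triple, or there is a flat triple $(i,j,k)$ with
  $r_i\le x$, $r_j\le y$, $r_k\le z$ such that $g$ is constant on each of
  $[r_i,x]$, $[r_j,y]$, $[r_k,z]$.
\end{enumerate}
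\end{lemma}

\begin{proof}
(i) Take a point of \eqref{e:triangle} with nonnegative coordinates. We have
$g(r_i-u)\ge g(r_i)-u$, and likewise for $j$ and $k$. The right sides add up to
$g(b)$, so \eqref{e:triple} forces equality in all three. Thus the point is
tight and $u\le\ell_i$. There is such a point with $u=\min\{e,r_i\}$, because
$e\le r_i+r_j+r_k$. As $\ell_i<r_i$, we get $e\le\ell_i$. The same holds for
$j$ and $k$, so all points of \eqref{e:triangle} have nonnegative coordinates.

(ii) Suppose that no coordinate is interior to a ramp. Let $r_i,r_j,r_k$ be the
largest of $r_0,\dots,r_n$ not exceeding $x,y,z$, respectively. Then $(i,j,k)$
is a flat triple as required.

Otherwise we may assume that $x$ is interior to a ramp. The left slope of $g$
at $y$ is $1$, since otherwise $(x+\epsilon,y-\epsilon,z)$ would violate
\eqref{e:triple} for small $\epsilon>0$. The same holds at $z$. So
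$(x,y,z)=(r_i-u,r_j-v,r_k-w)$ with coordinates in the ramps $i,j,k$ and with
$u>0$. The triple $(i,j,k)$ is then steep with excess $u+v+w$.
\end{proof}

\begin{remark}\label{r:cover}
In \cite{KW}, an interval is covered if it is a projection, under $x$, $y$ or
$x+y$, of a two-dimensional face on which $g(x)+g(y)=g(x+y)$. This equation
says that $(x,y,b-x-y)$ is tight. Intervals of slope $0$ are always covered, as
one sees by taking $x$ small. The triangles \eqref{e:triangle} cover the upper
part of length $d_i$ and the lower part of length $d_{i^*}$ of ramp $i$. So
\eqref{e:cover} implies that everything is covered.

If \eqref{e:cover} fails at $i$, consider the nonempty interval
\[
 J=(r_i-\ell_i+d_{i^*},\ r_i-d_i).
\]
By Lemma~\ref{l:tight}(ii), every tight point with a coordinate in
$J\cup(b-J)$ has a zero coordinate. So $J$ is uncovered, and it remains so if
covering is allowed to propagate along additive edges.
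\end{remark}

Following \cite{KW}, we call $h\colon[0,b]\to\R$ an \emph{effective
perturbation} if the two functions $x\mapsto(g\pm\epsilon h)(bx)/g(b)$ are
maximal cDFFs for some $\epsilon>0$. Thus $\phi$ is extreme exactly when $h=0$
is the only effective perturbation.

\begin{lemma}\label{l:pert}
Every effective perturbation $h$ is continuous, is constant on each interval on
which $g$ is constant, and satisfies $h(0)=0$ and $h(x)+h(y)+h(z)=0$ at all
tight points. Conversely, every piecewise linear $h$ with these properties is
effective.
\end{lemma}

\begin{proof}
If $h$ is effective, then $g\pm\epsilon h$ are nondecreasing, so
$\epsilon|h(x)-h(y)|\le|g(x)-g(y)|$. They also vanish at $0$ and satisfy
\eqref{e:triple} with the same right side $g(b)$. This gives the stated
properties.

For the converse, the tight points $(x,b-x,0)$ show that $h(b-x)=-h(x)$, so
$g\pm\epsilon h$ are symmetric. They are nondecreasing for small $\epsilon$.
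Subdivide the simplex $\{x,y,z\ge0,\ x+y+z=b\}$ into finitely many polygons on
which both $h(x)+h(y)+h(z)$ and the slack in \eqref{e:triple} are affine. For
small $\epsilon$, the slack is at least $\epsilon|h(x)+h(y)+h(z)|$ at every
vertex, and hence everywhere. Theorem~\ref{t:cmax} now applies.
\end{proof}

\begin{theorem}\label{t:test}
If \eqref{e:cover} fails, then $\phi$ is not extreme. If \eqref{e:cover} holds,
then the space of effective perturbations is isomorphic to the solution space
of \eqref{e:system}.
\end{theorem}

\begin{proof}
Suppose that \eqref{e:cover} fails, and let $J$ be as in Remark~\ref{r:cover}.
Let $\chi$ be a nonzero tent function supported on a closed subinterval of $J$
that does not contain $b/2$. Then $h(x)=\chi(x)-\chi(b-x)$ is nonzero, and it
is effective by Remark~\ref{r:cover} and Lemma~\ref{l:pert}.

Now suppose that \eqref{e:cover} holds, and let $h$ be effective. Put
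$y_i=h(r_i)$ and $h_i(u)=y_i-h(r_i-u)$. For a steep triple,
Lemmas~\ref{l:tight} and~\ref{l:pert} give
\[
 h_i(u)+h_j(v)+h_k(w)=y_i+y_j+y_k\qquad(u,v,w\ge0,\ u+v+w=e).
\]
Comparing $(u,v,w)$ with $(u+v,0,w)$ yields $h_i(u)+h_j(v)=h_i(u+v)$. So
$h_j=h_i$ on $[0,e]$, and this continuous function is additive, hence linear.
The same holds for $h_k$.

Consequently, if $d_i>0$, then $h$ has a constant slope $c_i$ on the upper part
of length $d_i$ of ramp $i$, and the last line of \eqref{e:system} holds. Since
$h(b-x)=-h(x)$, the slope is also $c_i$ on the lower part of length $d_i$ of
ramp $i^*$. If $d_i=0$, then $d_{i^*}=\ell_i$, and we put $c_i=c_{i^*}$. By
\eqref{e:cover} these parts exhaust the ramps. So $c$ determines $h$, and the
first three lines of \eqref{e:system} hold. For a flat triple, monotonicity and
\eqref{e:triple} show that $(r_i-e,r_j,r_k)$ is tight and that $g$ is constant
on $[r_i,r_i-e]$. This gives the fourth line.

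Conversely, let $(c,y)$ solve \eqref{e:system}. Define a continuous $h$ by
$h(0)=0$, slope $0$ off the ramps, slope $c_i$ on the upper part of length
$d_i$ of ramp $i$, and slope $c_{i^*}$ on its lower part of length $d_{i^*}$.
The third line of \eqref{e:system} makes this consistent. The first two lines
give $h(r_i)=y_i$ and $h(b)=0$. The slopes are symmetric about $b/2$, so
$h(b-x)=-h(x)$. Together with Lemma~\ref{l:tight}(ii) and the last two lines of
\eqref{e:system}, this shows that $h(x)+h(y)+h(z)=0$ at all tight points. Hence
$h$ is effective. The two constructions are linear and inverse to each other.
\end{proof}

\section{Detailed proof of Theorem \ref{t:main}(iii)}
\label{s:constructions}

\subsection{Functions with ramps of equal length}

We specify a function by the sequence of its tops. The following lemma is a
form of the two-slope fill-in of Gomory and Johnson \cite{GJ}.

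\begin{lemma}\label{l:seq}
Let $N\ge2$ be an integer, let $\eta>0$, and let $(p_i)_{i\in\Z}$ satisfy
\[
 p_0=0,\qquad p_{i+j}\le p_i+p_j,\qquad p_i+p_{N-i}=p_N,\qquad
 p_i-p_{i-1}>\eta .
\]
Put $B=p_N-\eta$. Let $g\colon\R\to\R$ be continuous with $g(0)=0$, with slope
$1$ on the intervals $[p_i-\eta,p_i]$ and slope $0$ elsewhere. Then $g$ is
superadditive, and $g(x)+g(B-x)=g(B)=(N-1)\eta$. On $[0,B]$ its tops are
$p_1,\dots,p_{N-1}$, we have $i^*=N-i$, and a triple is
\begin{align*}
 &\text{flat} &&\iff\quad i+j+k=N-1\ \text{ and }\ p_i+p_j+p_k\le B,\\
 &\text{steep} &&\iff\quad i,j,k\ge1,\quad i+j+k=N\ \text{ and }\
   p_i+p_j+p_k=p_N.
\end{align*}
\end{lemma}

\begin{proof}
We have $g(p_i)=\eta i$ and $g(x)=\max_i\bigl(\eta i-(p_i-x)^+\bigr)$. If $i$
and $j$ attain this maximum for $x$ and $y$, then
\[
 g(x)+g(y)\le\eta(i+j)-(p_{i+j}-x-y)^+\le g(x+y).
\]
The reflection $x\mapsto B-x$ maps $[p_i-\eta,p_i]$ onto
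$[p_{N-i}-\eta,p_{N-i}]$, which gives the symmetry. The descriptions of flat
and steep triples follow from $g(p_i)=\eta i$, since a steep triple has excess
in $(0,\eta]$.
\end{proof}

\subsection{Right-hand sides below 1}

Let $\nu_j=2\nu_1\cdots\nu_{j-1}+1$ for $j\ge1$. These are the pairwise coprime
numbers $3,7,43,\dots$ of Sylvester's sequence. Fix $K\ge2$ and $0<\eta<1$, and
put
\[
 Q=\nu_1\cdots\nu_K,\qquad a_j=Q/\nu_j,\qquad B=Q-\eta .
\]
Let $g_j$ be the function of Lemma~\ref{l:seq} for $p_i=ia_j$ and $N=\nu_j$,
and let $g=g_1+\dots+g_K$ on $[0,B]$. The tops $ia_j$, $1\le i<\nu_j$, are
distinct integers, so the ramps of the $g_j$ in $[0,B]$ are pairwise disjoint.
Hence $\phi(x)=g(Bx)/g(B)$ is a 2-slope maximal cDFF with slopes $0$ and
\[
 \sigma=\frac{Q-\eta}{\eta\sum_j(\nu_j-1)} .
\]
Given $b<1$, choose $\eta$ so small that $b\le\sigma/(\sigma+1)$. By
Theorem~\ref{t:converse}(ii), $\phi$ is then of the form considered in
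Theorem~\ref{t:main}. Every combination $h=\sum_j\beta_jg_j$ with $h(B)=0$ is
an effective perturbation, and these combinations form a space of dimension
$K-1$. In view of Theorem~\ref{t:test}, it remains to check \eqref{e:cover}.

Fix $j$ and an odd $i$ with $1\le i\le\nu_j-2$. We claim that
\begin{equation}\label{e:floor}
 \floor{\nu_l/\nu_j}+\floor{i\nu_l/\nu_j}=\floor{(i+1)\nu_l/\nu_j}
 \qquad(l=1,\dots,K).
\end{equation}
This is clear for $l=j$. For $l>j$ it follows from $\nu_l\equiv1\pmod{\nu_j}$
and $i+1<\nu_j$. For $l<j$ it says that $(i/\nu_j,(i+1)/\nu_j]$ contains no
multiple of $1/\nu_l$. Such a multiple would have the form $v/P$ with
$P=\nu_1\cdots\nu_{j-1}$ and an integer $0<v<P$. But $\nu_jv/P=2v+v/P$ lies in
$(2v,2v+1)$, which does not meet $(i,i+1]$ because $i$ is odd. This proves
\eqref{e:floor}.

Summing \eqref{e:floor} over $l$ gives $g(a_j)+g(ia_j)=g((i+1)a_j)$. By
symmetry,
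\[
 g(Q-(i+1)a_j)=g(B)+\eta-g((i+1)a_j).
\]
So the ramps with tops $a_j$, $ia_j$ and $Q-(i+1)a_j$ form a steep triple with
excess $\eta$. The third of them is the reflection of the ramp with top
$(i+1)a_j$. Thus \eqref{e:cover} holds for the ramps with tops $ia_j$ and
$(i+1)a_j$. As $i$ and $j$ vary, these are all the ramps.\qed

\subsection{Right-hand sides between 1 and 3/2}

Let $1<b<\frac32$. We apply Lemma~\ref{l:seq} with $N=3m$. The sequence will be
built so that ramp $m$ is covered by the triple $(m,m,m)$, while no equation
ties the slope on the ramps $m$ and $2m$ to the slope on the others.

\step{Step 1: Parameters}
For a large odd integer $m$, choose an even integer $q$ such that
\[
 \gamma=qb-3m\in[\tfrac92-b,\ \tfrac92+b].
\]
This is possible because the interval has length $2b$. It is a compact subset
of $(3,6)$ that does not depend on $m$. Put $N=3m$, and write the odd number
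$N-q$ as $F=2A+1$. As $m\to\infty$ we have $q/m\to3/b\in(2,3)$, so $A\to\infty$
and $m-F=q-2m\to\infty$. Define $\delta$ and $\epsilon$ by the linear equations
\begin{equation}\label{e:param}
 2A\epsilon=1+\delta,\qquad \gamma(\delta+\epsilon)=1-\epsilon/2 .
\end{equation}
Then $\epsilon\to0$ and $\delta-1/\gamma\to0$. We can therefore fix $m$ so that
\begin{equation}\label{e:range}
 A\ge2,\qquad m-F\ge6,\qquad \epsilon>0,\qquad
 \tfrac16+5\epsilon\le\delta\le\tfrac13-2\epsilon .
\end{equation}
Note that $\epsilon>1/(2A)>1/(m-3)$.

\step{Step 2: A function on the cyclic group of order $q$}
Define a $q$-periodic function $\theta\colon\Z\to\R$ as follows.
\begin{enumerate}[(a)]
\item Let $\theta(i)=\epsilon i$ for $0\le i\le A$, and
  $\theta(i)=1-\epsilon(F-i)$ for $A<i\le F$.
\item Let $\theta(F+1)=1-\delta$ and $\theta(m)=\frac13$.
\item Each of the ranges $F+2,\dots,m-1$ and $m+1,\dots,2m-1$ has an even
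  number of elements, at least four. Split both into consecutive pairs
  $(i,i+1)$, and require $\theta(i+1)=\theta(i)+\epsilon$ in each pair. In the
  first range, the values $\theta(i+1)$ run in arithmetic progression from
  $\frac23$ down to $\frac13+\delta$. In the second range, the values
  $\theta(i)$ run in arithmetic progression from $\frac13$ up to
  $\frac23-\epsilon$.
\item Let $\theta(i)=1-\theta(N-i)$ for $2m\le i\le q$.
\end{enumerate}
Rule (d) gives $\theta(q)=0$, as periodicity requires. Since
$N\equiv F\pmod q$, the definition gives
\begin{equation}\label{e:thsym}
 \theta(i)+\theta(N-i)=1\qquad(i\in\Z).
\end{equation}

We claim that the increments $\Delta_i=\theta(i)-\theta(i-1)$ satisfy
\begin{equation}\label{e:incr}
 -\delta\le\Delta_i\le\epsilon,\qquad \Delta_m=-\delta,\qquad\Delta_{m+1}=0 .
\end{equation}
By \eqref{e:thsym} it suffices to consider $1\le i\le 2m-1$. The increments at
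$A+1$, $F+1$ and $m$ equal $-\delta$, and $\Delta_{m+1}=0$. The increment at
$F+2$ and those between pairs of the first range lie in
$[\delta-\frac13-\epsilon,\,0]\subseteq[-\delta,0]$. The progression in the
second range has step less than $2/(3(m-3))<\epsilon$, so the increments
between its pairs lie in $[-\epsilon,0]$. All other increments equal
$\epsilon$. This proves \eqref{e:incr}.

On $A+1,\dots,F+1$ we have $\theta\ge(1-\delta)/2>\frac13$. On
$F+2,\dots,2m-1$ the values lie in $[\frac13,\frac23]$, and by (d) the same is
true on $2m,\dots,q-2$. Thus $\theta\ge\frac13$ on $A+1,\dots,q-2$. Also
$\theta(-1)=\delta$.

Now we show that $\theta$ is subadditive. By \eqref{e:thsym} we must prove
$\theta(i)+\theta(j)+\theta(k)\ge1$ for $i+j+k\equiv N\pmod q$. If one index,
say $i$, is congruent to one of $-1,0,\dots,A$, then \eqref{e:incr} gives
$\theta(i)+\theta(j)\ge\theta(i+j)=1-\theta(k)$. Otherwise all three values are
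at least $\frac13$.

\step{Step 3: The Gomory--Johnson function}
Put
\[
 \alpha=\delta+\epsilon,\qquad
 p_i=\frac{\alpha i+\theta(i)}{\alpha q},\qquad
 \eta=\frac{\epsilon}{2\alpha q}.
\]
By \eqref{e:incr} we have $p_i-p_{i-1}\ge2\eta$, so Step 2 gives all hypotheses
of Lemma~\ref{l:seq}. The second equation in \eqref{e:param} says that
$p_N-\eta=b$. Since $p_{i+q}=p_i+1$, the resulting function satisfies
$g(x+1)=g(x)+g(1)$. Hence $G(x)=g(bx)/g(b)$ belongs to $\cS_{1/b}$. By
Lemma~\ref{l:invert}(i), $G=\phi_{1/s}$ for a minimal 2-slope function $\pi$
with right-hand side $b$ and positive slope $s>1/b$.

\step{Step 4: All ramps are covered}
By Lemma~\ref{l:seq}, positive indices with sum $N$ form a steep triple exactly
when their $\theta$-values add up to $1$, and the excess is then $\eta$. If
$1\le i\le N-2$ and $\Delta_{i+1}=\epsilon$, then $(1,i,N-1-i)$ is steep, so
\eqref{e:cover} holds at $i$ and at $i+1$. By (a) and (c), this accounts for
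all indices from $1$ to $2m-1$ except $m$ and $F+1$. The triple $(m,m,m)$ is
steep. So is $(A+1,A+1,q-1)$, whose values are $\frac{1-\delta}2$,
$\frac{1-\delta}2$ and $\delta$, and we have $q-1=(F+1)^*$. As \eqref{e:cover}
is symmetric in $i$ and $i^*$, it holds for all ramps.

\step{Step 5: A bound on the slack}
We claim that
\begin{equation}\label{e:slack}
 p_i+p_j\ge p_{i+j+1}\qquad\text{whenever } 0\le i\le j<m\le i+j .
\end{equation}
With $k=i+j+1\in[m+1,2m-1]$, this means
$\theta(i)+\theta(j)-\theta(k)\ge\delta+\epsilon$.

Suppose first that $i\le A$. The $i+1$ increments from $j$ to $k$ include
$\Delta_m$ and $\Delta_{m+1}$. So \eqref{e:incr} gives
$\theta(k)-\theta(j)\le(i-1)\epsilon-\delta=\theta(i)-\delta-\epsilon$.

Now suppose that $i>A$, and put $\psi(l)=\theta(l)-l/(3m)$. For $A<l\le F$ we
have $\psi(l)\ge\psi(A+1)\ge\frac13-\frac\delta2$, because $\epsilon>1/(3m)$
and $2(A+1)\le m$. For $F<l<m$ we have $\theta(l)\ge\frac13+\delta-\epsilon$,
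so $\psi(l)\ge\delta-\epsilon$. On the first members of the pairs in the second
range, $\psi$ is affine, with the negative end values $-1/(3m)$ and
$2/(3m)-\epsilon$. Hence $\psi(k)\le\epsilon$. Using \eqref{e:range}, we obtain
\begin{align*}
 \theta(i)+\theta(j)-\theta(k)
 &=\psi(i)+\psi(j)-\psi(k)-\tfrac1{3m}\\
 &\ge\min\{\tfrac23-\delta,\ 2\delta-2\epsilon\}-2\epsilon
 \ \ge\ \delta+\epsilon .
\end{align*}

\step{Step 6: A nonzero solution}
For $0\le i\le N-1$ put
\[
 y_i=\eta\Bigl(\floor{i/m}-\frac{2i}{N-1}\Bigr),
\]
and for $i\ge1$ put $c_i=(y_i-y_{i-1})/\eta$. Then $y_0=y_{N-1}=0$ and
$c_i=c_{N-i}$, so the first three lines of \eqref{e:system} hold.

Let $(i,j,k)$ be flat. Since $i+j+k=3m-1$, the sum
$\floor{i/m}+\floor{j/m}+\floor{k/m}$ is $1$ or $2$. If it were $1$, we could
order the indices so that $i\le j<m\le k<2m$. Then $i+j\ge m$, and
\eqref{e:slack} would give
\[
 p_i+p_j+p_k\ge p_{N-k}+p_k=p_N>b,
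\]
contrary to flatness. So the sum is $2$, and $y_i+y_j+y_k=0$.

Let $(i,j,k)$ be steep. Since $p_{i-1}<p_i-\eta$, the triple $(i-1,j,k)$ is
flat. Hence $y_i+y_j+y_k=\eta c_i$, and the same argument applies to $j$ and
$k$. Thus $(c,y)$ is a nonzero solution of \eqref{e:system}. By
Theorem~\ref{t:test}, $\phi_{1/s}|_{[0,1]}$ is not extreme.\qed

\section{Detailed proof of Theorem \ref{t:converse}}
\label{s:proofconverse}

Let $T=1/b=1+L$, where $L>0$. A \emph{shape} is a nondecreasing subadditive
function $W\colon[0,L]\to[0,L]$ with $W(0)=0$ and $W(u)+W(L-u)=L$. Given $W$
and $c\ge0$, define $G_c\colon\R\to\R$ by
\[
 G_c=\phi\ \text{ on }[0,1],\qquad
 G_c(1+u)=1+cW(u)\ \ (0\le u\le L),\qquad
 G_c(x+T)=G_c(x)+1+cL .
\]
This is a variant of the quasiperiodic extension in
\cite[Proposition 3.10]{book}, which has period $1$. The function $G_c$ is
nondecreasing, and $G_c(-u)=-cW(u)$ for $0\le u\le L$. It follows that $G_c$
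satisfies \eqref{e:cone}.

\begin{lemma}\label{l:extend}
Suppose that $cL\ge1$ and that, for $x,u\ge0$,
\begin{align}
 \phi(x+u)-\phi(x)&\le cW(u) &&\text{if } x+u\le1,\ u\le L,\label{e:E1}\\
 G_c(x)&\le c\bigl(W(x+u)-W(u)\bigr) &&\text{if } x+u\le L.\label{e:E2}
\end{align}
Then $G_c\in\cS_T$.
\end{lemma}

\begin{proof}
Only superadditivity remains. After reduction modulo $T$, we must show that
\[
 \Sigma=G_c(x)+G_c(y)+G_c(z)\le1+j(1+cL)
\]
for $x,y,z\in[0,T)$ with $x+y+z=1+jT$, where $j\in\{0,1,2\}$. For $j=0$ this
holds because $\phi$ is a DFF. For $j=2$, the three numbers are $T-u_1$,
$T-u_2$, $T-u_3$ with positive $u_i$ of sum $L$. Subadditivity of $W$ gives
$\Sigma=3(1+cL)-c\sum_iW(u_i)\le3+2cL$.

Let $j=1$. If none of the numbers exceeds $1$, then $\Sigma\le3\le2+cL$. If
exactly one does, say $z=T-u$, then $1-y=x-u$, and \eqref{e:E1} gives
\[
 \Sigma=2+cL+\phi(x)-\phi(x-u)-cW(u)\le2+cL .
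\]
If at least two do, say $y=1+u$ and $z=T-(x+u)$, then \eqref{e:E2} gives
\[
 \Sigma=2+cL+G_c(x)+cW(u)-cW(x+u)\le2+cL.\qedhere
\]
\end{proof}

We need three shapes. The linear one corresponds to the passage from knapsack
facets to cyclic group facets in \cite{AEGJ}. The other two jump at the origin,
which allows $\phi$ to be discontinuous. The last one is a subadditive
counterpart of the staircase functions of Fekete and Schepers \cite{FS}.

\begin{lemma}\label{l:shapes}
In each of the following cases, $W$ is a shape and $G_c\in\cS_T$ for all large
$c$.
\begin{enumerate}[(i)]
\item The function $\phi$ has Lipschitz constant $\sigma$, and $W(u)=u$. Here
  $c\ge\max\{\sigma,1/L\}$ suffices.
\item The function $\phi$ is arbitrary, $W(0)=0$, $W(L)=L$, and
  $W(u)=\kappa+(1-2\kappa/L)u$ on $(0,L)$, where $\kappa=\frac14\min\{1,L\}$.
\item The function $\phi$ vanishes on $[0,a]$ with $a>0$, and
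  $k\ge\max\{2,4L/a\}$ is an integer. We take $W(u)=u$ on the grid
  $\frac Lk\Z\cap[0,L]$, and $W=\frac{jL}{k+1}$ on the $j$-th cell
  $\bigl(\frac{(j-1)L}k,\frac{jL}k\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), $G_c$ has Lipschitz constant $c$, which gives \eqref{e:E1} and
\eqref{e:E2}.

In the other two cases, the only property of a shape that needs an argument is
subadditivity in (iii). By symmetry it amounts to $\sum_iW(u_i)\ge L$ for
$u_1+u_2+u_3=L$. If all three points are on the grid, equality holds. If none
is, their cell numbers add up to at least $k+1$. Otherwise exactly one is on
the grid, say $jL/k$. The other two cell numbers then add up to $k+1-j$, and
$\frac jk+\frac{k+1-j}{k+1}\ge1$.

In both cases, $W$ is bounded away from $0$ on $(0,L]$, so \eqref{e:E1} holds
for large $c$. Moreover, $|W(u)-u|$ is at most $\kappa\le\frac14$ in (ii), and
at most $L/k\le a/4\le\frac14$ in (iii). For $x>1$ this gives
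$W(x+u)-W(u)-W(x-1)\ge\frac14$, so \eqref{e:E2} holds when $c\ge4$.

It remains to prove \eqref{e:E2} for $0<x\le1$. In (ii) we have
$W(x+u)-W(u)\ge x/2$ and $\phi(x)\le1/\floor{1/x}\le2x$, so $c\ge4$ suffices.
In (iii) the left side of \eqref{e:E2} vanishes for $x\le a$. For $x>a$ we have
$W(x+u)-W(u)\ge a/2$, so $c\ge2/a$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:converse}]
The first assertion follows from Lemma~\ref{l:shapes}(ii) and
Lemma~\ref{l:invert}.

\step{Part (i)}
Let $\phi$ be extreme, and let $\cK=\{G\in\cS_T : G|_{[0,1]}=\phi\}$. This set
is nonempty, convex, and closed in the topology of pointwise convergence. It
has the following property:
\begin{equation}\label{e:face}
 H_1,H_2\in\cS_T,\quad H_1+H_2\in\cK,\quad H_1(1)>0
 \quad\Longrightarrow\quad H_1/H_1(1)\in\cK .
\end{equation}
Indeed, if $H_2(1)=0$, then $H_2$ vanishes on $[0,1]$. Otherwise $\phi$ is a
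proper convex combination of the maximal cDFFs $H_i/H_i(1)$ on $[0,1]$, and so
it equals both.

By monotonicity and quasiperiodicity, the sets $\{G\in\cK : G(T)\le M\}$ are
pointwise bounded. They are therefore compact, by Tychonoff's theorem. Hence
the minimizers of $G(T)$ over $\cK$ form a nonempty compact convex set $\cK_0$.
By the Krein--Milman theorem, $\cK_0$ has an extreme point $G$.

We show that $G$ spans an extreme ray of $\cS_T$. Let $G=H_1+H_2$ with
$H_i\in\cS_T$, and put $\mu_i=H_i(1)$, so that $\mu_1+\mu_2=1$. We have
$H_i(T)\ge\mu_iG(T)$. This is trivial if $\mu_i=0$, and otherwise it follows
from \eqref{e:face} and the minimality of $G(T)$. Adding the two inequalities
shows that both are equalities. If $\mu_i=0$ for some $i$, then $H_i(T)=0$, and
so $H_i=0$. Otherwise both functions $H_i/\mu_i$ lie in $\cK_0$, and hence
equal $G$. Lemma~\ref{l:invert}(ii) now gives the required $\pi$ and $\lambda$.

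Next, suppose that $\phi$ is also piecewise linear. Since $0\le\phi(x)\le2x$,
we have $\phi(x)=\beta x$ near $0$ for some $\beta\ge0$. We argue as in
\cite[Lemma E.1]{KW} that $\beta=0$. Superadditivity gives $\phi(x)\ge\beta x$
on $[0,1]$, and $\beta<1$ because $\phi$ is symmetric and is not the identity.
So $(\phi(x)-\beta x)/(1-\beta)$ is a maximal cDFF, and extremality of $\phi$
forces $\beta=0$.

We may thus take the shape $W$ of Lemma~\ref{l:shapes}(i) if $\phi$ is
continuous, and that of Lemma~\ref{l:shapes}(iii) otherwise. Replace $\cK$ by
\[
 \cK'=\{G_c : c\ge0\}\cap\cS_T .
\]
This set is again nonempty, convex and closed. Its members are piecewise
linear, and they are continuous if $\phi$ is. Once \eqref{e:face} is known for
$\cK'$, the argument above applies. It selects $G_c$ with the least admissible
$c$.

So let $G_c=H_1+H_2\in\cK'$ with $H_i\in\cS_T$ and $\mu=H_1(1)>0$. We already
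know that $H_1=\mu\phi$ on $[0,1]$. Also $c>0$, since $G_c(T)>T$ by
Lemma~\ref{l:invert}. Put
\[
 V(u)=-H_1(-u)=H_1(1+u)-\mu\qquad(0\le u\le L).
\]
Recall that $-G_c(-u)=cW(u)$. Hence $V$ is additive wherever $W$ is. As both
$H_i$ are nondecreasing, $V$ is nondecreasing, and it is constant on each
interval on which $W$ is constant.

We claim that $V=V(L)\,W/L$. For the linear shape, $V$ is monotone and additive
on $[0,L]$, hence linear. For the staircase, $V$ is additive on the grid, so
the claim holds there. Its values $v_j$ on the cells satisfy $v_1+v_j=v_{j+1}$
for $j<k$, and $v_1+v_k=V(L)$. Thus $v_j=jV(L)/(k+1)$, which proves the claim.
It follows that $H_1/\mu=G_{c'}$ with $c'=V(L)/(\mu L)$, and \eqref{e:face}
holds for $\cK'$.

\step{Part (ii)}
The hypothesis $b\le\sigma/(\sigma+1)$ says that $\sigma\ge1/L$. By
Lemma~\ref{l:shapes}(i), the extension $G_\sigma$ with the linear shape belongs
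to $\cS_T$. It is a 2-slope function with slopes $0$ and $\sigma$, so
Lemma~\ref{l:invert}(i) completes the proof.
\end{proof}

\end{document}
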